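# Asymptotic Equivalence for Robust Smoothers Tuned from Empirical Pseudo Data

Claude

*Autonomous unpublished manuscript*

## Summary

Pseudo data link a penalized M-type smoother to a least squares smoother when the smoothing parameter is chosen in advance. This paper establishes the link for the ES–algorithm, with the parameter chosen afresh at each step by generalized cross-validation on empirical pseudo data. The penalty is quadratic. The score has bounded variation and may jump or redescend. We assume small leverages, degrees of freedom at most a constant multiple of the total risk, an optimal total risk that diverges but is $o(n)$, and a Lindeberg condition on the bias. The algorithm truncates the current fit at a known bound for the curve and divides the score by a consistent estimate of its mean slope.

If the mean score has the correct sign, every fixed point is asymptotically equivalent to an optimally tuned least squares smoother of the true pseudo data. If the mean score is also less than twice its linear approximation in size, the same holds for all iterates after $O(\log n)$ steps, from any starting value. For smoothing splines on a quasi-uniform design, the results cover every continuous curve outside the null space of the penalty. In a cosine series model with mean slope below one, omitting the division makes bounded fixed points suboptimal by an explicit factor, which is infinite below a critical slope.

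*Some key words:* ES–algorithm; Generalized cross-validation; M-estimation; Pseudo data; Robust smoothing; Smoothing spline.

## 1. Introduction

This paper concerns robust smoothing when the data decide how much to smooth. Oh, Nychka and Lee (2007) compare a penalized M-type estimator $\hat g$ with the least squares smoother $\tilde g$ of unobservable *pseudo data*. Their Theorem 1 asserts that $\hat g-\tilde g$ is negligible relative to the root mean squared error of $\tilde g$. It deals with a smooth convex loss, a curve in the Hilbert space of the penalty, and one nonrandom sequence of smoothing parameters.

The procedure they recommend is not the one in that theorem. Their ES–algorithm builds *empirical pseudo data* from the current fit, selects a smoothing parameter from these data by a least squares rule, smooths, and repeats. The selection rule thus sees data that depend on its own earlier choices, and the iteration need not converge. They identify the justification of this way of selecting the parameter as what their theory lacks.

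We supply that justification for quadratic penalties and generalized cross-validation, under Assumptions 1–5 of Section 3. Theorem 1 makes the equivalence uniform over the smoothing parameters whose mean squared error is small, and over all bounded roots of the score equation. The loss need not be convex or smooth. Theorem 2, the main result, proves equivalence and asymptotic optimality for the adaptive algorithm. It covers all fixed points and, under one more condition on the mean score, all late iterates. For splines of order $p$, the curve need only be continuous and not a polynomial of degree below $p$. The search may then extend to any $o(n)$ degrees of freedom, whereas the earlier assumptions allow only $O(n^{1/(2p+1)})$.

Theorem 2 requires two changes to the algorithm: a truncation of the fit and a rescaling of the score. Theorem 3 shows that the rescaling cannot be omitted in general. An example in Appendix A shows that the condition on the bias cannot be omitted either, and that the earlier theorem needs some such condition too.

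### 1·1. *Previous work*

Linearization of robust regression goes back to Huber (1973). Cox (1983) carried it to smoothing splines by means of pseudo data, and Oh et al. (2007) considered reproducing kernel penalties. Our references to their numbering follow their manuscript of 14 July 2006.

Several later results treat a nonrandom penalty parameter. Shang and Cheng (2013) give a functional Bahadur representation for splines with a smooth criterion. Kalogridis (2020) obtains rates for M-type splines with nonsmooth convex losses and leaves the theory of parameter selection open. Kalogridis (2026) obtains rates in general reproducing kernel spaces. Bellec and Kuchibhotla (2019) give first order expansions for convex penalties, with smooth losses and sub-Gaussian random designs.

Generalized cross-validation is due to Craven and Wahba (1979), and Li (1986) proved its asymptotic optimality for least squares. The ordering of the smoothers, which we use repeatedly, was exploited by Kneip (1994). Cantoni and Ronchetti (2001) propose robust selection criteria. Bellec and Shen (2021) justify a criterion for choosing among convex M-estimators with Gaussian design, up to an additive error. Reselecting the parameter inside an iteration is the idea of Gu's (1992) performance-oriented iteration. We know of no earlier proof of asymptotic optimality for the iterates of such a scheme in robust smoothing.

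Dividing by the mean slope of the score is classical in robust regression (Huber, 1981). Our main probability bound uses the PAC-Bayesian method with Gaussian perturbations, as developed by Catoni and Giulini (2017) and Zhivotovskiy (2021).

### 1·2. *Outline of the paper*

Section 2 defines the estimators and Section 3 states the uniform equivalence theorem. Section 4 treats the adaptive algorithm. Section 5 specializes to splines and computes the cost of not rescaling, and Section 6 concludes. The appendices discuss the assumptions and contain the proofs.

## 2. Penalized M-type smoothing

We observe
$$y_i=g(x_i)+\epsilon_i\qquad(i=1,\dots,n),$$
with nonrandom $x_i$, and write $g$ also for the vector of the $g(x_i)$. Scalar functions act on vectors coordinatewise. The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_n^2=\|\cdot\|^2/n$.

### 2·1. *Least squares smoothers*

Let $R$ be a nonrandom nonnegative definite matrix. The minimizer of $\|z-f\|^2+\lambda f^\top Rf$ is $A_\lambda z$, where $A_\lambda=(I+\lambda R)^{-1}$. Put
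$$d_\lambda=\operatorname{tr}A_\lambda,\qquad a(\lambda)=\max_i(A_\lambda)_{ii},\qquad b_\lambda=(A_\lambda-I)g,\qquad \|u\|_\lambda^2=\|u\|^2+\lambda u^\top Ru .$$
The first three are the degrees of freedom, the largest leverage and the bias. The generalized cross-validation criterion is
$$\mathrm{GCV}(\lambda;z)=\|(I-A_\lambda)z\|^2/(1-d_\lambda/n)^2 .$$

### 2·2. *Robust smoothers*

Let $\rho$ be a loss with score $\psi_0=\rho'/2$. Its *mean slope* $\gamma$ is the derivative of $E\psi_0(\epsilon_1+t)$ at $t=0$, which we suppose exists and is positive. Put $\psi=\psi_0/\gamma$ and call $m(t)=-E\psi(\epsilon_1-t)$ the *mean score*, so that $m'(0)=1$. The robust criterion and its score equation are
$$\gamma^{-1}\sum_i\rho(y_i-f_i)+\lambda f^\top Rf,\qquad\qquad \psi(y-f)=\lambda Rf. \tag{1}$$
Here the factor $\gamma^{-1}$ only relabels $\lambda$. When a residual falls on a jump of $\psi$, any value between the one-sided limits may be used. All results hold for all such choices.

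### 2·3. *Pseudo data*

Let $\xi=\psi(\epsilon)$ and $\sigma^2=E\xi_1^2$. The pseudo data are $\tilde y=g+\xi$, and their smoother is $\tilde g_\lambda=A_\lambda\tilde y$. When $E\xi_1=0$, its total risk is
$$r_\lambda=E\|\tilde g_\lambda-g\|^2=\|b_\lambda\|^2+\sigma^2\operatorname{tr}A_\lambda^2 .$$
The quantity $C_n$ of Oh et al. (2007) is $r_\lambda/n$.

Fix $B>0$ and let $[f]$ be $f$ with each coordinate truncated to $[-B,B]$. The empirical pseudo data with multiplier $c$ are
$$z_c(f)=[f]+c\,\psi(y-[f]).$$
Let $\mathcal S_\lambda=\{f:f=A_\lambda z_1(f)\}$. This set is nonempty by Kakutani's fixed point theorem. It contains every root of the score equation in (1) with $\max_i|f_i|\le B$.

## 3. Some uniform asymptotic theory

The parameter ranges over a nonrandom interval $\Lambda_n=[\underline\lambda,\bar\lambda]\subset(0,\infty)$. Let $\lambda_*$ minimize $r_\lambda$ on $\Lambda_n$, and put $r_*=r_{\lambda_*}$.

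### 3·1. *Theorem for uniform equivalence*

The following assumptions are discussed in Appendix A.

**Assumption 1.** The errors are independent, with a common distribution that does not depend on $n$. Also $E\xi_1=0$ and $\sigma^2>0$. The score is $\psi=\psi_1-\psi_2$, where each $\psi_j$ is bounded and nondecreasing and $t\mapsto E\psi_j(\epsilon_1+t)$ is Lipschitz.

**Assumption 2.** $\max_i|g_i|\le B$, and $m(t)/t>0$ for $0<|t|\le2B$.

**Assumption 3.** a) $a_n=a(\underline\lambda)\to0$. b) There is a constant $K$ with $d_\lambda\le Kr_\lambda$ for all $n$ and all $\lambda\in\Lambda_n$.

**Assumption 4.** $r_*\to\infty$ and $r_*/n\to0$.

**Assumption 5.** If $\lambda_n\in\Lambda_n$ and $r_{\lambda_n}/n\to0$, then for each $\delta>0$
$$\sum_i b_{\lambda_n,i}^2\,1(|b_{\lambda_n,i}|>\delta)=o(r_{\lambda_n}).$$

No moments of the errors are needed, and $a_n$ may tend to zero arbitrarily slowly.

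**THEOREM 1.** *Let Assumptions 1–5 hold. Let $\zeta_n\to0$ and $\Lambda_n'=\{\lambda\in\Lambda_n:r_\lambda\le n\zeta_n\}$.*

*a) In probability,*
$$\sup_{\lambda\in\Lambda_n'}\ \sup_{f\in\mathcal S_\lambda}\ \|f-\tilde g_\lambda\|_\lambda^2/r_\lambda\longrightarrow0 .$$

*b) Let $\rho$ be convex and let $M$ be fixed. If $\lambda$ is further restricted by $a(\lambda)r_\lambda\le M$, the same limit holds with $\mathcal S_\lambda$ replaced by the set of all minimizers of the criterion in (1).*

*c) Suppose also that $\psi$ has a bounded second derivative and that $\Lambda_n$ is a single point, at which $a(\lambda)(r_\lambda+d_\lambda)=O(1)$. Then b) holds without Assumption 3b.*

Parts b) and c) involve no truncation. Part c) is included to recover the setting of Oh et al. (2007); see Appendix A·2.

## 4. Empirical pseudo data and the adaptive ES–algorithm

Let $\hat\gamma>0$ estimate $\gamma$. Consistent choices are given in Appendix A·3. We study the following iteration.

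1. Take any $f^0\in\mathbb R^n$, possibly depending on the data.

2. For $L=0,1,\dots$, perform two steps.

   **E-Step.** Form $z^L=[f^L]+\psi_0(y-[f^L])/\hat\gamma$. This is $z_c(f^L)$ with $c=\gamma/\hat\gamma$.

   **S-Step.** Let $\lambda_{L+1}$ be any minimizer of $\mathrm{GCV}(\cdot\,;z^L)$ on $\Lambda_n$, and put $f^{L+1}=A_{\lambda_{L+1}}z^L$.

A pair $(f,\lambda)$ is a *fixed point* if the two steps, started at $f$, can return $(f,\lambda)$. The algorithm of Oh et al. (2007) has $\hat\gamma=1$ and no truncation.

### 4·1. *Theorem for the adaptive estimator*

**THEOREM 2.** *Let Assumptions 1–5 hold and let $\hat\gamma\to\gamma$ in probability. Consider the limits*
$$\frac{\|f-\tilde g_\lambda\|^2_\lambda}{r_*}\longrightarrow0,\qquad\frac{r_\lambda}{r_*}\longrightarrow1,\qquad\frac{\|f-g\|^2}{r_*}\longrightarrow1. \tag{2}$$

*a) They hold in probability, uniformly over all fixed points $(f,\lambda)$.*

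*b) Suppose also that $m(t)/t<2$ for $0<|t|\le2B$. There is a constant $C_0$, depending only on $m$ and $B$, such that they hold in probability for $(f,\lambda)=(f^L,\lambda_L)$, uniformly over all $L\ge C_0\log n$, all starting values and all choices of minimizers.*

*c) Both $\min_{\lambda\in\Lambda_n}\|\tilde g_\lambda-g\|^2/r_*$ and $\inf_{\lambda\in\Lambda_n}\inf_{f\in\mathcal S_\lambda}\|f-g\|^2/r_*$ tend to one in probability.*

The first limit in (2) is the pseudo data equivalence, now for the estimator that is actually computed. The second says that the selected parameter is asymptotically optimal for the true pseudo data. By the third and part c), nobody who knows $g$ can choose a fit from the sets $\mathcal S_\lambda$ that is better to first order.

*Remark 1.* We do not claim that fixed points exist or that the iteration converges. Part b) makes both unnecessary: the iterates may cycle, but all late ones satisfy (2).

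## 5. Performance for spline smoothers

### 5·1. *Smoothing splines*

Let $0\le x_1<\dots<x_n\le1$. Call the design quasi-uniform if consecutive gaps lie between $1/(Cn)$ and $C/n$, and $x_1$ and $1-x_n$ are at most $C/n$. The smoothing spline of order $p\ge1$ has
$$f^\top Rf=\min\Big\{\int_0^1(s^{(p)})^2:\ s(x_i)=f_i\text{ for all }i\Big\}.$$

**COROLLARY 1.** *Take this penalty and a quasi-uniform design. Let $g$ be continuous on $[0,1]$ and not a polynomial of degree less than $p$. Let $\underline\lambda=n\ell_n^{2p}$, where $\ell_n\to0$ and $n\ell_n\to\infty$, and let $\bar\lambda\ge\underline\lambda$ be arbitrary. Then Assumptions 3–5 hold, so they may be omitted from Theorems 1 and 2.*

### 5·2. *The cost of not rescaling*

For a fixed parameter, the normalization of the score is harmless. It matters once the parameter is selected from empirical pseudo data. Huber's score, for example, has mean slope equal to the probability that an error is not clipped.

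We quantify the effect for a cosine version of the spline. Let $x_i=(i-\tfrac12)/n$, and let $R$ have eigenvectors $\{\cos(\pi kx_i)\}_i$ with eigenvalues $k^{2p}/n$, for $k=0,\dots,n-1$. Let $g$ be a fixed nonconstant finite combination of the functions $\cos(\pi kx)$. Put $\alpha=1/(2p)$ and suppose that
$$n^{1-2p}\ll\underline\lambda\ll n^{(1+\alpha)/(2+\alpha)}\ll\bar\lambda\ll n,$$
where $\ll$ means that the ratio tends to zero. For $0<\gamma<1$ define
$$J(\gamma)=\frac{2}{\alpha(1-\alpha)}\left\{\alpha\gamma^{-\alpha}+\frac{\alpha}{1-\gamma}-\frac{\gamma^{-\alpha}-1}{(1-\gamma)^2}\right\},\qquad \Xi(\gamma)=\frac{2+\alpha J(\gamma)}{(2+\alpha)J(\gamma)^{\alpha/(2+\alpha)}},$$
with $\Xi(\gamma)=\infty$ if $J(\gamma)\le0$.

**THEOREM 3.** *In this model let Assumptions 1 and 2 hold, with $0<\gamma<1$. Consider the fixed points with $\max_i|f_i|\le B$ of the algorithm run with $\hat\gamma=1$.*

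*a) The function $J$ increases strictly from $-\infty$ to $1$ on $(0,1)$, and $\Xi(\gamma)>1$.*

*b) For every $\Xi'<\Xi(\gamma)$, with probability tending to one, all these fixed points satisfy $\|f-g\|^2\ge\Xi'r_*$.*

*c) If $J(\gamma)>0$, then $\|f-g\|^2/r_*\to\Xi(\gamma)$ in probability, uniformly over those with $\lambda$ interior to $\Lambda_n$. If $J(\gamma)<0$, then with probability tending to one none has $\lambda$ interior.*

For $p=2$ the formula gives $\Xi\approx1.001$, $1.03$ and $1.11$ at $\gamma=0.8$, $0.5$ and $0.4$. The zero of $J$ is near $0.352$. In this model, therefore, the loss is slight for customary Huber constants but unbounded for heavily clipped scores.

## 6. Conclusions

Under Assumptions 1–5, truncated and rescaled empirical pseudo data can replace true pseudo data both for smoothing and for choosing the amount of smoothing. If also $m(t)/t<2$ for $0<|t|\le 2B$, the algorithm needs neither a good starting value nor convergence.

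The results concern one quadratic penalty and a score with a fixed tuning constant. They do not cover wavelet thresholding, several smoothing parameters, or an estimated scale inside the score.

## A. Comments on assumptions

### A·1. *The score*

The decomposition in Assumption 1 exists if $\psi$ has bounded variation and either $\psi$ is Lipschitz or the errors have a bounded density.

The sign condition in Assumption 2 is automatic for convex $\rho$, since $m$ is then nondecreasing and $m'(0)=1$. It also holds for Tukey's biweight if the errors have a symmetric density $q$ that decreases strictly on $(0,\infty)$. Indeed, for $t>0$,
$$m(t)=\int_0^\infty\psi(s)\{q(t-s)-q(t+s)\}\,ds>0.$$

The condition $m(t)/t<2$ holds if $\psi_0$ has Lipschitz constant one and $\gamma>1/2$. The Huber and biweight scores have Lipschitz constant one. The condition also holds for absolute loss when the error density is continuous and largest at its median, zero.

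### A·2. *Comparison with the earlier theorem*

Oh et al. (2007) take $R=W^{-1}$, where $W$ is the Gram matrix of a kernel. They assume that $g$ lies in the associated Hilbert space and that $d_\lambda=O(\lambda)$. Then $\|b_\lambda\|^2\le\lambda g^\top Rg/4=O(\lambda)$. For a bounded kernel, $A_\lambda\le W/\lambda$ gives $a(\lambda)=O(1/\lambda)$, and so $a(\lambda)(r_\lambda+d_\lambda)=O(1)$. Theorem 1c thus yields their conclusion for bounded kernels and scores, provided that $r_\lambda\to\infty$ and Assumption 5 holds.

Without Assumption 5 the conclusion can fail. Take the kernel $\min(x,x')$, the curve $g(x)=x$, standard normal errors, and $\psi$ proportional to $\tanh$. Place $k=\lfloor n^{1/2}\rfloor$ distinct points in $[1-n^{-4},1]$ and the other $n-k$ in $(0,n^{-4}]$. Let $\lambda=k$.

Then $a(\lambda)\le1/k$, $d_\lambda\le2$ and $r_\lambda\le k/4+2\sigma^2$, and all five assumptions of the earlier theorem hold. Up to $O(n^{-4})$, the entry $W_{ij}$ is one if both points are in the upper cluster and zero otherwise. The estimators satisfy
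$$\hat g=W\psi(y-\hat g)/k,\qquad \tilde g=W(\tilde y-\tilde g)/k.$$
By the law of large numbers, on the upper cluster $\tilde g_i\to1/2$ and $\hat g_i\to t_0$ uniformly in probability, where $t_0=m(1-t_0)$.

The function $m'$ is a convolution of two symmetric strictly unimodal functions, so $m'(s)<1$ for $s\ne0$. Hence $t_0\ne1/2$, and $\|\hat g-\tilde g\|^2/r_\lambda$ stays away from zero. Our Assumptions 1–4 also hold in this example. The affected step in the earlier proof is the fourth-power bound in its Lemma 2, where the factor $n^{-2}$ should be $n^{-1}$.

### A·3. *Estimating the mean slope*

This subsection uses the notation and lemmas of the next two appendices. As a pilot, take any solution of $f=A_{\underline\lambda}\{[f]+\psi_0(y-[f])\}$, an equation that does not involve $\gamma$. Put $h=f-g$. Since $r_{\underline\lambda}\le r_*+\sigma^2na_n=o(n)$, Lemmas 1 and 3 give
$$h=A_{\underline\lambda}\{\pi(h)-\gamma m(\pi(h))\}+o(n^{1/2}).$$
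The map in braces satisfies (3) with another $\theta<1$. The calculation (5) then gives $\|h\|_n\to0$ in probability.

Suppose $\psi_0$ is Lipschitz and its derivative is continuous at almost every value of $\epsilon_1$. Then $\hat\gamma=n^{-1}\sum_i\psi_0'(y_i-f_i)$ is consistent. To see this, discard the at most $\|h\|^2/\delta^2$ indices with $|h_i|\ge\delta$, apply the law of large numbers to the oscillation of $\psi_0'$ on $[\epsilon_i-\delta,\epsilon_i+\delta]$, and let $\delta\to0$.

For a general score, (12) shows that for each fixed $t>0$
$$(2nt)^{-1}\sum_i\{\psi_0(y_i-f_i+t)-\psi_0(y_i-f_i-t)\}\longrightarrow\gamma\{m(t)-m(-t)\}/(2t)$$
in probability. The left side is therefore consistent for $\gamma$ if $t\to0$ slowly enough.

## B. Proofs of the theorems

The letter $C$ denotes constants that do not depend on $n$. We write $o(1)$ for a quantity that is bounded by a nonrandom null sequence on events whose probability tends to one. Neither the events nor the sequence depend on the smoothing parameters, vectors or iteration numbers in the statement. For a vector, $o(\cdot)$ refers to its Euclidean norm.

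Put $\tilde h_\lambda=\tilde g_\lambda-g=b_\lambda+A_\lambda\xi$, and define
$$\pi(h)=[g+h]-g,\qquad Q(h)=\pi(h)-m(\pi(h)),\qquad w(h)=\psi(\epsilon-\pi(h))-\xi+m(\pi(h)).$$
Then $z_1(g+h)=\tilde y+Q(h)+w(h)$, and $Ew(h)=0$ for nonrandom $h$. The map $Q$ is Lipschitz and $Q(0)=0$. The coordinate $\pi_i(h_i)$ lies between $0$ and $h_i$, and in $[-2B,2B]$. By Assumption 2 there is thus a $\theta\in(0,1)$ with
$$h^\top Q(h)\le\theta\|h\|^2\qquad(h\in\mathbb R^n). \tag{3}$$

The proofs rest on three facts from Appendix C. After smoothing, $w$ is negligible (Lemma 3). Adding $\tilde h_\lambda$ to the argument of $Q$ has a negligible effect (Lemma 4). Cross-validation departs from the optimum only through $Q$ (Lemma 5).

### B·1. *Proof of Theorem 1*

a) Let $f\in\mathcal S_\lambda$ and $u=f-\tilde g_\lambda$. With $e$ as in Lemma 3, we have $u=A_\lambda\{Q(\tilde h_\lambda+u)+e\}$. Also $|u^\top e|\le\|u\|_\lambda(e^\top A_\lambda e)^{1/2}$. Lemmas 3 and 4 and (3) give
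$$\|u\|_\lambda^2=u^\top Q(\tilde h_\lambda+u)+u^\top e\le\theta\|u\|^2+o(r_\lambda+\|u\|_\lambda^2).$$
Hence $\|u\|_\lambda^2=o(r_\lambda)$.

b) In this part and the next we remove the truncation, so that $\pi$ is the identity. Lemmas 2–4 allow this. Write $\Delta(h)=Q(h)+w(h)$.

Let $\hat g$ be a minimizer. Take any $t\in(0,1)$ for which $u=t(\hat g-\tilde g_\lambda)$ has $\|u\|_\lambda^2\le r_\lambda$, and put $f=\tilde g_\lambda+u$. The criterion has subgradient $2\{\lambda Rf-\psi(y-f)\}$ at $f$ and subgradient zero at $\hat g$. By monotonicity of subgradients, $u^\top\{\lambda Rf-\psi(y-f)\}\le0$. Equivalently,
$$\|u\|_\lambda^2\le u^\top\Delta(\tilde h_\lambda+u). \tag{4}$$

Now $u_i^2\le a(\lambda)\|u\|_\lambda^2\le M$, and $m(s)/s$ is bounded away from zero for $0<s^2\le M$. So (3) holds at $u$, with $\theta$ depending on $M$. As in a), $\|u\|_\lambda^2=o(r_\lambda)$. Taking the supremum over $t$ gives $\min(\|\hat g-\tilde g_\lambda\|_\lambda^2,r_\lambda)=o(r_\lambda)$, which is the claim.

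c) Drop the subscript $\lambda$ and start from (4). Let $D$ be diagonal with entries $D_i=1-\psi'(\epsilon_i)$, which are bounded and centred. The coordinates of $F(h)=\Delta(h)-Dh$ are uniformly Lipschitz and are bounded by $Ch_i^2$.

Markov's inequality, (9) and Assumption 5 give $\|\tilde h\|^2=O_p(r)$ and $N_\delta(\tilde h)^2=o(r)$ for each $\delta>0$. Applying (11) to $F$, we obtain
$$\Delta(\tilde h+u)=Q(u)+w(u)+D\tilde h+o(r^{1/2}).$$
Next, $u=A\{t\Delta(\hat g-g)\}$, and $\|t\Delta(\hat g-g)\|\le C(\|u\|+\|\tilde h\|)=O_p(r^{1/2})$. Lemma 2 with $S=A^2$ and $b=0$ therefore gives $u^\top w(u)=o(r)$.

For $i\ne j$,
$$E\{D_iD_j(A\xi)_i(A\xi)_j\}=(ED_1\xi_1)^2(A_{ii}A_{jj}+A_{ij}^2).$$
Using $A\le I$ and $|A_{ij}|\le a(\lambda)$, we find
$$E\|A^{1/2}D\tilde h\|^2\le C\Big\{a(\lambda)r+\sum_iA_{ii}^2\Big\}\le Ca(\lambda)(r+d)=O(1).$$
Thus $u^\top D\tilde h=o(r)$. Now (4) gives $\|u\|_\lambda^2\le\theta\|u\|^2+o(r)$, and we conclude as in b). ∎

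### B·2. *Proof of Theorem 2*

Here $c=\gamma/\hat\gamma=1+o(1)$. Empirical pseudo data have bounded coordinates. Hence every output $(f,\lambda)$ of an S-Step satisfies $r_\lambda+\|f-\tilde g_\lambda\|_\lambda^2\le Cn$, whatever the input.

a) Let $(f,\lambda)$ be a fixed point and $h=f-g$. By Lemma 5b, $h=A_{\lambda'}Q(h)+o(n^{1/2})$. Since $A_{\lambda'}^2\le A_{\lambda'}$,
$$\|h\|^2\le Q(h)^\top A_{\lambda'}Q(h)+o(n)=h^\top Q(h)+o(n)\le\theta\|h\|^2+o(n). \tag{5}$$
So $\|h\|^2=o(n)$, and Lemma 5a gives $r_\lambda=o(n)$.

The proof of Theorem 1a now applies, because Lemma 3 allows $c=1+o(1)$. It gives $\|f-\tilde g_\lambda\|_\lambda^2=o(r_\lambda)$. By Lemma 4, $\|Q(h)\|^2=o(r_\lambda)$. A second use of Lemma 5a gives $r_\lambda\le r_*+o(r_\lambda)$. This proves the first two limits in (2), and the third follows from Lemma 1b.

b) The extra condition allows us to choose $\theta\in(0,1)$ with $\|Q(h)\|\le\theta\|h\|$ for all $h$. Put $h^L=f^L-g$. By Lemma 5b,
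$$\|h^{L+1}\|\le\theta\|h^L\|+o(n^{1/2})\qquad(L\ge1).$$
Hence $\|h^L\|^2=o(n)$ uniformly in $L\ge\log n$. By Lemma 5a, $r_{\lambda_L}=o(n)$ uniformly in $L\ge L_1=\lceil\log n\rceil+1$. From that step onward we may use Lemma 4.

Write
$$U_L=\|f^L-\tilde g_{\lambda_L}\|_{\lambda_L},\qquad X_L=r_{\lambda_L}^{1/2}-r_*^{1/2}\ge0,\qquad s_L=r_*^{1/2}+X_L+U_L .$$
For $L\ge L_1$, Lemma 4 gives $\|Q(h^L)\|\le\theta U_L+o(s_L)$. By Lemma 5a,
$$X_{L+1}\le C_1U_L+o(s_L)$$
for a constant $C_1\ge1$. In particular $r_{\lambda_{L+1}}\le Cs_L^2$. Since $U_{L+1}=\|A_{\lambda_{L+1}}^{1/2}\{Q(h^L)+e\}\|$, Lemma 3 gives
$$U_{L+1}\le\theta U_L+o(s_L).$$

Put $\Phi_L=U_L+(1-\theta)X_L/(3C_1)$. For large $n$, the last two displays imply
$$\Phi_{L+1}\le\tfrac12(1+\theta)\Phi_L+o(r_*^{1/2}).$$
Consequently
$$\Phi_L\le Cn^{1/2}\{(1+\theta)/2\}^{L-L_1}+o(r_*^{1/2}).$$
The first term is at most $C$ when $L\ge C_0\log n$, for a $C_0$ that depends only on $\theta$. As $r_*\to\infty$, we get $U_L+X_L=o(r_*^{1/2})$. With Lemma 1b this proves (2).

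c) The first assertion follows from Lemma 1b. For the second, let $f\in\mathcal S_\lambda$, $h=f-g$ and $u=h-\tilde h_\lambda$. By Lemma 3,
$$\|u\|_\lambda\le C\|h\|+o(r_\lambda^{1/2}+\|u\|_\lambda).$$
Together with Lemma 1b this gives $r_\lambda\le C_2\|h\|^2$ for a constant $C_2\ge1$. If $r_\lambda>C_2r_*$, then $\|h\|^2>r_*$. For all other $\lambda$, including $\lambda_*$, Theorem 1a gives $\|h\|^2=r_\lambda\{1+o(1)\}$. ∎

### B·3. *Proof of Corollary 1*

Write $\lambda=n\ell^{2p}$ and first let $\ell_n\le\ell\le1$. For large $n$, any interval $\mathcal I\subset[0,1]$ of length between $\ell/2$ and $\ell$, and any $s$ in the Sobolev space $H^p$,
$$\sum_{j<p}\ell^{2j+1}\sup_{\mathcal I}|s^{(j)}|^2\le C\Big\{n^{-1}\sum_{x_i\in\mathcal I}s(x_i)^2+\ell^{2p}\int_{\mathcal I}(s^{(p)})^2\Big\}. \tag{6}$$
For polynomials of degree below $p$, this follows from Markov's inequality for polynomials. That inequality bounds the derivatives, and shows that $|s|$ is at least half its maximum on a subinterval containing at least $n\ell/C$ design points. For general $s$, subtract a Taylor polynomial. The $j$th derivative of the remainder is at most $C\ell^{p-j-1/2}\{\int_{\mathcal I}(s^{(p)})^2\}^{1/2}$.

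*Assumption 3.* Since $(A_\lambda)_{ii}=\max_f f_i^2/\|f\|_\lambda^2$, inequality (6) gives $a(\lambda)\le C/(n\ell)$ and $d_\lambda\le C/\ell$. On the span of $\lfloor1/\ell\rfloor$ disjoint translates of a smooth bump of width $\ell$, we have $\lambda f^\top Rf\le C\|f\|^2$. The minimax principle then gives $\operatorname{tr}A_\lambda^2\ge1/(C\ell)$. For $\ell>1$ we have $d_\lambda\le C$ and $\operatorname{tr}A_\lambda^2\ge1$. This proves Assumption 3.

*A uniform bound for the bias.* Let $\omega$ be the modulus of continuity of $g$. We show by the standard method of exponential weights that
$$\max_i|b_{\lambda,i}|\le C\omega(\ell)\qquad(\ell_n\le\ell\le1). \tag{7}$$
Mollification gives a smooth $g_\ell$ with $\sup|g-g_\ell|+\ell^p\sup|g_\ell^{(p)}|\le C\omega(\ell)$. Let $s$ be the smoothing spline of the values $g(x_i)$, and let $v=s-g_\ell$. For all $\chi\in H^p$,
$$n^{-1}\sum_i(v\chi)(x_i)+\ell^{2p}\!\int v^{(p)}\chi^{(p)}=n^{-1}\sum_i\{(g-g_\ell)\chi\}(x_i)-\ell^{2p}\!\int g_\ell^{(p)}\chi^{(p)}.$$

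Fix $x'\in[0,1]$ and $\kappa\in(0,1)$, and take $\chi=\phi v$ with $\phi(x)=1/\cosh\{\kappa(x-x')/\ell\}$. Then $|\phi^{(j)}|\le C\kappa\ell^{-j}\phi$ for $1\le j\le p$, and $\phi$ changes by a bounded factor over intervals of length $\ell$. Put
$$Z=n^{-1}\sum_i(\phi v^2)(x_i)+\ell^{2p}\int\phi\,(v^{(p)})^2 .$$
Summing (6) over a partition of $[0,1]$ gives
$$\ell v(x')^2+\sum_{j<p}\ell^{2j}\int\phi\,(v^{(j)})^2\le CZ.$$
By the Leibniz rule and the Cauchy–Schwarz inequality, the left side of the variational equation is at least $(1-C\kappa)Z$. Its right side is at most $C\omega(\ell)(Z\ell/\kappa)^{1/2}$. For a small fixed $\kappa$ we obtain $Z\le C\ell\omega(\ell)^2$, so $|v(x')|\le C\omega(\ell)$. This proves (7).

*Assumptions 4 and 5.* For fixed $\ell$ we claim that $\liminf\|b_\lambda\|_n>0$. Otherwise, along a subsequence,
$$\ell^{2p}\int(s^{(p)})^2=n^{-1}\sum_i\{(g-s)s\}(x_i)\le\|b_\lambda\|_n\|g\|_n\to0 .$$
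There are then polynomials $P_n$ of degree below $p$ with $\|g-P_n\|_n\to0$. They are bounded by (6), and any limit point equals $g$. This contradicts the hypothesis on $g$.

Since $\|b_\lambda\|$ is nondecreasing in $\lambda$, the condition $r_\lambda/n\to0$ forces $\ell\to0$. Then (7) gives Assumption 5. At $\ell=\ell_n$ we have $r_\lambda/n\to0$, so $r_*/n\to0$. The value $\ell_*$ corresponding to $\lambda_*$ therefore tends to zero, and $r_*\ge1/(C\ell_*)\to\infty$. ∎

### B·4. *Proof of Theorem 3*

a) Write $\gamma^{-\alpha}=\sum_{k\ge0}p_k(1-\gamma)^k$, where all $p_k>0$. The expression in braces in $J$ equals $\sum_{k\ge0}(\alpha p_k-p_{k+2})(1-\gamma)^k$. Its constant term is $\alpha(1-\alpha)/2$. For $k\ge1$,
$$\frac{p_{k+2}}{p_k}=\frac{(\alpha+k)(\alpha+k+1)}{(k+1)(k+2)}\ge\frac{(\alpha+1)(\alpha+2)}6>\alpha .$$
So $J$ increases strictly to one. Its definition shows that $J\to-\infty$ as $\gamma\to0$. The weighted arithmetic–geometric mean inequality gives $\Xi>1$.

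b) and c) Work on the interval $[\underline\lambda,\bar\lambda/\gamma]$. Put $v_\mu=(\mu/n)^{-\alpha}\int_0^\infty(1+s^{2p})^{-1}ds$. Direct calculation and comparison of sums with integrals give, uniformly in $\mu$,
$$d_\mu\sim v_\mu,\qquad\operatorname{tr}A_\mu^2\sim(1-\alpha)v_\mu,\qquad\|b_\mu\|^2\sim\kappa_g\mu^2/n,$$
where $\kappa_g>0$. Also $a(\mu)\le2d_\mu/n\to0$ and $\max_i|b_{\mu,i}|\to0$. Thus Assumptions 3–5 hold.

Define $\chi_\mu=2\|b_\mu\|^2/(\alpha\sigma^2\operatorname{tr}A_\mu^2)$. Minimizing the risk shows that $\chi_{\lambda_*}\to1$. Hence $\chi_\mu\sim(\mu/\lambda_*)^{2+\alpha}$ and
$$r_\mu/r_*\sim\chi_\mu^{-\alpha/(2+\alpha)}(2+\alpha\chi_\mu)/(2+\alpha). \tag{8}$$

A fixed point satisfies $\lambda Rf=\gamma\hat\psi$, where $\hat\psi=\psi(y-f)$. So $f\in\mathcal S_\mu$ with $\mu=\lambda/\gamma$. By Theorem 1a and Lemma 1b, $\|f-g\|^2=r_\mu\{1+o(1)\}$. If $\lambda$ is an endpoint of $\Lambda_n$, then $r_\mu/r_*\to\infty$.

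Otherwise the derivative of GCV vanishes at $\lambda$, which means that
$$\hat\psi^\top A_\lambda\hat\psi=\|\hat\psi\|^2\operatorname{tr}\{A_\lambda(I-A_\lambda)\}/(n-d_\lambda).$$
By (12), the right side is $\sigma^2\alpha\gamma^{-\alpha}v_\mu+o(r_\mu)$.

For the left side, put $G_\mu=A_{\gamma\mu}(I-A_\mu)^2$ and note that $G_\mu\le A_\mu/\gamma$. We have $\hat\psi=(I-A_\mu)z_1(f)$. Theorem 1a and Lemmas 3 and 4 give $\|G_\mu^{1/2}\{z_1(f)-\tilde y\}\|^2=o(r_\mu)$.

The form $\tilde y^\top G_\mu\tilde y$ has mean and variance at most $Cr_\mu$. On a geometric grid of fixed ratio $1+\eta$, we have $\sum_\mu1/r_\mu\to0$ by (8). Between grid points, each eigenvalue of $G_\mu$ changes by a factor of at most $(1+\eta)^3$. Chebyshev's inequality, followed by $\eta\to0$, shows that the form equals its mean plus $o(r_\mu)$, uniformly in $\mu$. Since $g$ has finitely many frequencies, it follows that
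$$\hat\psi^\top A_\lambda\hat\psi=\|b_\mu\|^2+\sigma^2\operatorname{tr}G_\mu+o(r_\mu).$$

The identity
$$\frac{t^2}{(1+\gamma t)(1+t)^2}=\frac1{(1-\gamma)^2}\Big(\frac1{1+\gamma t}-\frac1{1+t}\Big)-\frac{t}{(1-\gamma)(1+t)^2}$$
gives
$$\operatorname{tr}G_\mu=v_\mu\Big\{\frac{\gamma^{-\alpha}-1}{(1-\gamma)^2}-\frac{\alpha}{1-\gamma}+o(1)\Big\}.$$
Equating the two sides yields $\chi_\mu=J(\gamma)+o(1)$. This is impossible if $J(\gamma)<0$. In the other cases (8) completes the proof. ∎

## C. Five lemmas

Lemma 2 uses only Assumption 1 and $\max_i|g_i|\le B$. The other lemmas are stated under Assumptions 1–5. Let $N_\delta(x)$ be the Euclidean distance from $x$ to the cube $[-\delta,\delta]^n$. For $k\ge0$, put $T_k=2^kr_*$ and $\Lambda^k=\{\lambda\in\Lambda_n:r_\lambda\le T_k\}$.

We use the following *ordering inequalities*. For $\lambda\le\mu$, the quantity $\|(A_\lambda-A_\mu)x\|^2$ is at most each of
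$$\|A_\lambda x\|^2-\|A_\mu x\|^2\qquad\text{and}\qquad\|(I-A_\mu)x\|^2-\|(I-A_\lambda)x\|^2 .$$
They follow by diagonalizing $R$, since $(s-t)^2\le s^2-t^2$ when $s\ge t\ge0$.

**Lemma 1 (Least squares quantities).** *Uniformly in $\lambda\in\Lambda_n$,*

*a) $\xi^\top A_\lambda\xi=\sigma^2d_\lambda+o(r_\lambda)$;*

*b) $\|\tilde h_\lambda\|^2=r_\lambda+o(r_\lambda)$;*

*c) $\|(I-A_\lambda)\tilde y\|^2=\|\xi\|^2+r_\lambda-2\sigma^2d_\lambda+o(r_\lambda)$, and $b_\lambda^\top\xi=o(r_\lambda)$;*

*d) $N_\delta(A_\lambda\xi)^2=o(r_\lambda)$ for each fixed $\delta>0$.*

*Proof.* Fix $\eta\in(0,1)$. On the smallest interval containing $\Lambda^k$, the continuous monotone functions $\|b_\lambda\|^2$, $d_\lambda$ and $\operatorname{tr}A_\lambda^2$ are at most $CT_k$. Choose a grid of at most $C/\eta$ points, including the endpoints, so that each function changes by at most $\eta T_k$ between neighbours.

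Consider the four variables
$$\xi^\top A_\lambda\xi,\qquad\|A_\lambda\xi\|^2,\qquad\|(I-A_\lambda)\tilde y\|^2-\|\xi\|^2,\qquad\|\tilde h_\lambda\|^2 .$$
Each is a constant plus $\xi^\top G\xi+v^\top\xi$, with $\operatorname{tr}G^2+\|v\|^2\le CT_k$. Each therefore has variance at most $CT_k$.

The variable $N_\delta(A_\lambda\xi)$ is a convex 1-Lipschitz function of independent bounded variables. By the convex Poincaré inequality (Boucheron et al., 2013, Theorem 3.17), such a function has variance at most the squared length of an interval containing their range. Moreover,
$$EN_\delta(A_\lambda\xi)^2\le\delta^{-2}\sum_iE(A_\lambda\xi)_i^4\le C\delta^{-2}a(\lambda)\operatorname{tr}A_\lambda^2 . \tag{9}$$
For large $n$, Chebyshev's inequality gives the following outside an event of probability $C/(\eta^3T_k)$. At all grid points, the four variables are within $\eta T_k$ of their means, and $N_\delta(A_\lambda\xi)^2\le C\eta T_k$.

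The first three variables are monotone in $\lambda$. They are therefore within $C\eta T_k$ of their means on the whole interval. By the ordering inequalities, $A_\lambda\xi$ and $b_\lambda$ are within $C(\eta T_k)^{1/2}$ of their values at a neighbouring grid point. Hence, on the whole interval,
$$\big|\,\|\tilde h_\lambda\|^2-r_\lambda\big|\le C\eta^{1/2}T_k,\qquad N_\delta(A_\lambda\xi)^2\le C\eta T_k.$$

The exceptional probabilities sum over $k$ to at most $C/(\eta^3r_*)$, which tends to zero. Each $\lambda$ belongs to some $\Lambda^k$ with $T_k\le2r_\lambda$. Letting $\eta\to0$ proves everything except the claim about $b_\lambda^\top\xi$. That claim follows by expanding $\|(I-A_\lambda)\tilde y\|^2=\|\xi-\tilde h_\lambda\|^2$. ∎

**Lemma 2 (Score increments on an ellipsoid).** *Let $0<\eta<1$ and $T>0$. Let $S$ be a nonrandom positive definite matrix with $S\le I$, $\operatorname{tr}S\le T$ and $\max_iS_{ii}\le\eta^{18}$. Let $b$ be nonrandom with $\|b\|^2\le T$, and put $\mathcal E=\{b+S^{1/2}x:\|x\|^2\le T\}$. With probability at least $1-8\exp(-\eta^2T)$,*
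$$\sup_{v,h\in\mathcal E}|v^\top w(h)|\le C\eta T .$$
*The constant depends only on the bounds in Assumption 1. The result also holds without truncation.*

*Proof.* It suffices to treat one monotone component $\psi_j$. Put $\phi_i(t)=\psi_j\{\epsilon_i-\pi_i(t)\}$, and let $w_i$ denote $\phi_i(h_i)-\phi_i(0)$ minus its mean. The functions $\phi_i$ are independent, bounded and nonincreasing, and $E|\phi_i(t)-\phi_i(s)|\le C|t-s|$.

Monotonicity persists for every choice of values at jumps. Indeed, by Assumption 1, almost surely neither $y_i-B$ nor $y_i+B$ is a jump point.

*Step 1: perturbation.* Fix $\tau>0$. Given $v,h\in\mathcal E$, let $P$ be the joint law of independent vectors
$$V\sim N(v,\eta^{-2}S),\qquad H\sim N(h,\tau^2S),\qquad H'\sim N(h,\tau^2S).$$
Let $P_0$ be this law when $v=h=b$. The Kullback–Leibler divergence satisfies $\mathrm{KL}(P,P_0)\le(\eta^2/2+\tau^{-2})T$. We write $E_P$ for integration over $(V,H,H')$ and $E$ for integration over the errors.

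For a function $k$ with $|k(t)|\le|t|$, put
$$Y_i=k(V_i)\{\phi_i(H_i)-\phi_i(0)\}+|k(V_i)|\,|\phi_i(H_i)-\phi_i(H_i')| .$$
By monotonicity, $\phi_i(h_i)$ is a median of $\phi_i(H_i)$ under $P$. A median minimizes the mean absolute deviation, so
$$E_P|\phi_i(H_i)-\phi_i(h_i)|\le E_P|\phi_i(H_i)-\phi_i(H_i')|.$$
It follows that $E_Pk(V_i)\{\phi_i(h_i)-\phi_i(0)\}\le E_PY_i$. The Lipschitz bound also gives
$$E_PEY_i\le E_Pk(V_i)\,E\{\phi_i(h_i)-\phi_i(0)\}+C\tau S_{ii}^{1/2}E_P|k(V_i)| .$$

*Step 2: a bound valid for all $v$ and $h$.* Suppose that $\beta>0$ and $\Gamma=\Gamma(V,H,H')$ are such that $X=\beta\sum_i(Y_i-EY_i)-\beta^2\Gamma$ satisfies $E\exp X\le1$ for all values of $(V,H,H')$. By Markov's inequality, $E_{P_0}\exp X\le\exp(\eta^2T)$ outside an event of probability $\exp(-\eta^2T)$.

Jensen's inequality gives $E_PX\le\mathrm{KL}(P,P_0)+\log E_{P_0}\exp X$. Outside that event, therefore, all $v,h\in\mathcal E$ satisfy
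$$\sum_iw_iE_Pk(V_i)\le\beta E_P\Gamma+\frac{(2\eta^2+\tau^{-2})T}{\beta}+C\tau\sum_iS_{ii}^{1/2}E_P|k(V_i)| . \tag{10}$$
We apply (10) twice, with $\delta=\eta^7$. Note that $\|v\|^2\le4T$ and $\|h\|^2\le4T$.

*Step 3: large coordinates.* Take $k(t)=t\,1(|t|>\delta)$, $\beta=\eta$ and $\tau=1/\eta$. Since $|Y_i|\le C|k(V_i)|$, Hoeffding's lemma permits $\Gamma=C\|k(V)\|^2$. From $k(V_i)^2\le4v_i^2+16(V_i-v_i)^4/\delta^2$ we obtain
$$E_P\|k(V)\|^2\le16T+48\eta^{-4}\delta^{-2}\sum_iS_{ii}^2\le64T .$$
The first two terms on the right of (10) are thus at most $C\eta T$. Since $|k|\le k^2/\delta$, the third is at most $C\eta^{-1}\eta^9\delta^{-1}T=C\eta T$.

*Step 4: small coordinates.* Take $k(t)=t\,1(|t|\le\delta)$, $\beta=\eta^{-5}$ and $\tau=\eta^2$. Now $\beta|Y_i|\le C$, so
$$\log E\exp\{\beta(Y_i-EY_i)\}\le C\beta^2EY_i^2\le C\beta^2\delta|V_i|(|H_i|+|H_i'|).$$
We may therefore take $\Gamma=C\delta\|V\|(\|H\|+\|H'\|)$. We have $E_P\|V\|^2\le5T/\eta^2$ and $E_P\|H\|^2\le5T$. The first term in (10) is thus at most $C\beta\delta T/\eta=C\eta T$. The second is at most $3\eta T$. By the Cauchy–Schwarz inequality, the third is at most $C\tau T/\eta=C\eta T$.

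The two functions $k$ add up to the identity, and $V$ has the same law, with mean $v$, in both steps. Adding the two bounds gives $\sum_iv_iw_i\le C\eta T$. Replacing $k$ by $-k$ gives the lower bound. The two steps, two signs and two components $\psi_j$ account for the factor 8. ∎

**Lemma 3 (Expansion of empirical pseudo data).** *Let $c=1+o(1)$. For $\lambda,\mu\in\Lambda_n$ and $u\in\mathbb R^n$, put $f=\tilde g_\mu+u$, $h=f-g$ and $T=r_\lambda+r_\mu+\|u\|_\mu^2$. Then, uniformly,*
$$z_c(f)=\tilde y+Q(h)+e,\qquad e^\top A_\lambda e+|b_\lambda^\top e|=o(T).$$
*This also holds without truncation.*

*Proof.* We have $e=cw(h)+(c-1)\{\xi-m(\pi(h))\}$. By Lemma 1 and Assumption 3b, the quantities $\xi^\top A_\lambda\xi$, $|b_\lambda^\top\xi|$ and $\|m(\pi(h))\|^2$ are at most $CT$. It remains to treat $w(h)$.

Choose $k$ with $T\le T_k<2T$, and let $\nu=\min\Lambda^k$. Then $\nu\le\min(\lambda,\mu)$. The resolvent identity gives
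$$b_\lambda-b_\nu=(1-\nu/\lambda)A_\nu b_\lambda .$$
So $\|b_\lambda-b_\nu\|_\nu\le\|b_\lambda\|$, and likewise for $\mu$. In addition, $\|u\|_\nu\le\|u\|_\mu$ and $\|A_\mu\xi\|_\nu^2\le\xi^\top A_\mu\xi\le CT_k$.

For a large constant $C_3$, both $h$ and $b_\lambda$ therefore lie in the nonrandom ellipsoid
$$\mathcal E_k=\{x:\|x-b_\nu\|_\nu^2\le C_3T_k\}.$$
Every $v$ with $\|v\|_\lambda^2\le T_k$ is a difference of two points of $\mathcal E_k$.

Apply Lemma 2 with $S=A_\nu$, $b=b_\nu$, level $C_3T_k$ and $\eta=\max(a_n^{1/18},r_*^{-1/4})$. The exceptional probabilities sum to at most $8\sum_k\exp(-2^kr_*^{1/2})$, which tends to zero. We obtain $|b_\lambda^\top w(h)|\le C\eta T_k$ and
$$T_k^{1/2}\|A_\lambda^{1/2}w(h)\|=\sup_{\|v\|_\lambda^2\le T_k}v^\top w(h)\le C\eta T_k .$$
Since $\eta\to0$, the lemma follows. ∎

**Lemma 4 (The nonlinear term).** *Let $\Lambda_n'$ be as in Theorem 1. With or without truncation, uniformly in $\mu\in\Lambda_n'$ and $u\in\mathbb R^n$,*
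$$\|Q(\tilde h_\mu+u)-Q(u)\|=o(r_\mu^{1/2}+\|u\|).$$

*Proof.* Let $F$ act coordinatewise through functions $F_i$ with a common Lipschitz constant. Suppose that $|F_i(t)|\le\omega(|t|)|t|$, where $\omega$ is nondecreasing and $\omega(0+)=0$. The map $Q$ is of this kind because $m'(0)=1$.

Let $|s|\le\delta\le1$. If $|t|\ge\delta^{1/2}$, then $|F_i(s+t)-F_i(t)|\le C\delta^{1/2}|t|$. Otherwise this difference is at most $2\omega(2\delta^{1/2})(|s|+|t|)$. Projecting a vector $x$ onto $[-\delta,\delta]^n$, we deduce that
$$\|F(x+u)-F(u)\|\le\{C\delta^{1/2}+2\omega(2\delta^{1/2})\}(\|x\|+\|u\|)+CN_\delta(x). \tag{11}$$

Take $F=Q$ and $x=\tilde h_\mu$. We have $N_\delta(x)\le N_{\delta/2}(b_\mu)+N_{\delta/2}(A_\mu\xi)$. The first term is $o(r_\mu^{1/2})$ uniformly on $\Lambda_n'$, because Assumption 5 covers every sequence from these sets. The second is $o(r_\mu^{1/2})$ by Lemma 1d. Now use Lemma 1b and let $\delta\to0$. ∎

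**Lemma 5 (Cross-validation on empirical pseudo data).** *Let $c$, $\mu$, $u$, $f$ and $h$ be as in Lemma 3, with truncation. Let $z=z_c(f)$, and let $\hat\lambda$ minimize $\mathrm{GCV}(\cdot\,;z)$ on $\Lambda_n$. The following hold uniformly.*

*a) $r_{\hat\lambda}^{1/2}\le r_*^{1/2}+C\|Q(h)\|+o(r_\mu^{1/2}+\|u\|_\mu)$.*

*b) If $\|u\|_\mu^2\le Cn$, then $A_{\hat\lambda}z-g=A_{\lambda'}Q(h)+o(n^{1/2})$, where $\lambda'=\min(\hat\lambda,\lambda_*)$.*

*Proof.* We first show that, uniformly in $x\in\mathbb R^n$ and $s\in\mathbb R$,
$$\|\psi(\epsilon+s-x)-\psi(\epsilon+s)\|_n^2\le C\|x\|_n^{2/3}+o(1). \tag{12}$$
Coordinates with $|x_i|\ge\delta$ contribute at most $C\|x\|_n^2/\delta^2$. The others contribute at most
$$Cn^{-1}\sum_{i,j}\{\psi_j(\epsilon_i+s+\delta)-\psi_j(\epsilon_i+s-\delta)\}.$$
By the Glivenko–Cantelli theorem and Assumption 1, this is at most $C\delta+o(1)$, uniformly in $s$ and $\delta$. Taking $\delta=\|x\|_n^{2/3}$ proves (12).

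a) Let $\lambda\in\Lambda_n$, let $T$ be as in Lemma 3, and put $\mathrm{RSS}_\lambda=\|(I-A_\lambda)z\|^2\le Cn$. Write $\Delta=z-\tilde y=Q(h)+e$. Then
$$(I-A_\lambda)z=\xi-\tilde h_\lambda+(I-A_\lambda)\Delta.$$
Since $\|h\|^2+\|\tilde h_\lambda\|^2\le CT$, inequality (12) gives
$$|\mathrm{RSS}_\lambda/n-\sigma^2|\le C(T/n)^{1/6}+o(1).$$
Now $d_\lambda\le\min(KT,na_n)$, so $d_\lambda(T/n)^{1/6}\le Ca_n^{1/6}T$. Expanding $(1-d_\lambda/n)^{-2}$ yields
$$\mathrm{GCV}(\lambda;z)=\mathrm{RSS}_\lambda+2\sigma^2d_\lambda+o(T).$$

Direct expansion also gives
$$\mathrm{RSS}_\lambda=\|(I-A_\lambda)\tilde y\|^2+2\Delta^\top\xi+\|\Delta\|^2-2\Delta^\top b_\lambda-2\Delta^\top A_\lambda(2\xi-\tilde h_\lambda)-\Delta^\top(2A_\lambda-A_\lambda^2)\Delta .$$
Put $q=\|Q(h)\|$, so that $q^2\le CT$. By Lemma 3,
$$|\Delta^\top b_\lambda|\le qr_\lambda^{1/2}+o(T),\qquad \|A_\lambda^{1/2}\Delta\|\le q+o(T^{1/2}).$$
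By Lemma 1, $\|A_\lambda^{1/2}(2\xi-\tilde h_\lambda)\|^2\le Cr_\lambda$. With Lemma 1c we conclude that
$$\big|\mathrm{GCV}(\lambda;z)-\|z-g\|^2-r_\lambda\big|\le Cq(r_\lambda^{1/2}+q)+o(T).$$

The term $\|z-g\|^2$ does not depend on $\lambda$. Comparing $\hat\lambda$ with $\lambda_*$ gives
$$r_{\hat\lambda}\le r_*+Cq(r_{\hat\lambda}^{1/2}+q)+o(r_{\hat\lambda}+r_\mu+\|u\|_\mu^2).$$
Solving this quadratic inequality for $r_{\hat\lambda}^{1/2}$, and using $r_*\le r_\mu$, proves a).

b) If $\hat\lambda>\lambda_*$, the ordering inequalities give
$$\|(A_{\lambda_*}-A_{\hat\lambda})z\|^2\le\mathrm{RSS}_{\hat\lambda}-\mathrm{RSS}_{\lambda_*}\le\mathrm{GCV}(\lambda_*;z)-\mathrm{RSS}_{\lambda_*}\le Cna_n .$$
So in either case $A_{\hat\lambda}z=A_{\lambda'}z+o(n^{1/2})$. Further,
$$A_{\lambda'}z-g=\tilde h_{\lambda'}+A_{\lambda'}Q(h)+A_{\lambda'}e.$$
Since $\lambda'\le\lambda_*$, we have $r_{\lambda'}\le r_*+\sigma^2na_n=o(n)$. The first and last terms on the right are therefore $o(n^{1/2})$, by Lemmas 1b and 3. ∎
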